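\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{nonumbertheorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A short proof of the universal lower bound for sampling a density with unbiased random bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an algorithm, whose only source of randomness is a sequence of independent unbiased bits, approximates a random vector with density $f$ to within $\epsilon$ in the $\ell_p$-norm, with probability one. Devroye and Gravel proved that, if the integer part of the vector has finite entropy, then the expected number of bits read is at least the differential entropy of $f$ minus the binary logarithm of the volume of a ball of radius $\epsilon$. We give a proof that consists of one sum over the halting strings of the algorithm and one use of $\ln z\leq z-1$. It needs no partition, limit, conditional distribution or result from information theory. The same computation yields a tail bound and the condition for equality.
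\end{abstract}

\section*{List of symbols}

\begin{enumerate}
\item $X\in\mathbb{R}^d$ is the target, $f$ is its density, and $Y$ is the output.
\item $U$ is the string of bits that the algorithm reads, and $T=|U|$ is its length.
\item $\Lambda$ is the set of halting strings, and $y_u$ is the output on $u\in\Lambda$.
\item $K_u$ is the closed $\ell_p$-ball with center $y_u$ and radius $\epsilon$.
\item $\lambda$ is Lebesgue measure, and $\mathds{1}$ is the indicator function.
\item $V_{d,p}$ is the volume of the unit $\ell_p$-ball, and $v=\epsilon^dV_{d,p}=\lambda(K_u)$.
\item $H$ stands for entropy or differential entropy, both in bits.
\end{enumerate}

\section{Introduction}\label{sect_intro}

A discrete distribution cannot be sampled exactly with fewer unbiased bits, on average, than its entropy. This is the lower bound of Knuth and Yao \cite{KY}. An algorithm that stops after finitely many bits has only countably many possible outputs, so a random vector $X$ with density $f$ can only be approximated. Devroye and Gravel \cite{DG} showed that the cost of the approximation is governed by the differential entropy
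\[
H(f)=\int f\log_2\frac1f=\E\bigg(\log_2\frac{1}{f(X)}\bigg).
\]
We call $H(f)$ well defined if the positive or the negative part of the integrand is integrable. The model, which is that of \cite{DG}, is the following.

\begin{definition}[$(\epsilon,p)$-sampling algorithm]\label{def_alg}
Let $\epsilon>0$ and $1\leq p\leq\infty$. Consider an algorithm that reads independent unbiased bits one at a time, has no other randomness, and with probability one halts and returns a point $Y\in\mathbb{R}^d$. It is an $(\epsilon,p)$-sampling algorithm for $X$ if $X$ can be coupled with its run so that $\|X-Y\|_p\leq\epsilon$ with probability one. The number of bits it reads is denoted by $T$.
\end{definition}

We reprove the main theorem of \cite{DG} in the following form.

\begin{nonumbertheorem}
Let $X\in\mathbb{R}^d$ have density $f$. For every $(\epsilon,p)$-sampling algorithm for $X$, either $\E(T)=\infty$, or $H(f)$ is well defined and
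\[
\E(T)\geq H(f)+d\log_2\bigg(\frac1\epsilon\bigg)-\log_2V_{d,p},
\]
where $V_{d,p}=\big(2\Gamma(\frac1p+1)\big)^d\big/\,\Gamma(\frac dp+1)$ is the volume of the unit $\ell_p$-ball.
\end{nonumbertheorem}

The statement in \cite{DG} asks for $\|X-Y\|_p<\epsilon$ and assumes R\'enyi's condition $H(\lfloor X_1\rfloor,\ldots,\lfloor X_d\rfloor)<\infty$, so it is contained in the one above. Its proof builds a graph on the cells of a partition of $\mathbb{R}^d$ and compares the partition entropies of $X$ and $Y$ through the maximal degree. It then applies the Knuth--Yao bound, compares partition entropy with $H(f)$, counts the cubes near a ball, and lets the mesh tend to zero.

The shortest other argument known to us, which we regard as folklore, combines the Knuth--Yao bound with Shannon's lower bound on the rate-distortion function \cite{Sha}. With $v=\epsilon^dV_{d,p}$, it reads
\begin{equation}\label{eq_chain}
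\E(T)\geq H(Y)\geq I(X;Y)=H(f)-H(X\mid Y)\geq H(f)-\log_2v.
\end{equation}
The last two steps are standard for quantizers; see Koch and Vazquez-Vilar \cite[Section III]{KV}, and Posner and Rodemich \cite{PR} for early work relating $\epsilon$-entropy to differential entropy. The chain is brief because each link quotes a result. It uses the Knuth--Yao bound, the bound of mutual information by entropy, the decomposition of mutual information through conditional densities (where infinite terms need attention), and the maximum entropy property of the uniform law. Our proof uses none of the four. It checks that the single random variable $2^{-T}/(vf(X))$ has mean at most one, and takes a logarithm.

The ingredients of this check are classical. Bounding an exponential moment of a code length by a Kraft sum is the idea of Barron's lemma \cite{Bar}. Kontoyiannis \cite{Kon} carried it over to lossy compression, and his pointwise converse is the closest antecedent of our argument; see also Kontoyiannis and Zhang \cite{KZ}. A weight proportional to $1/f$ is what produces Shannon's lower bound from Csisz\'ar's dual formula for the rate-distortion function \cite{Csi}, as explained by Kostina \cite[Section II]{Kos}. Li and El Gamal \cite[Theorem 4]{LE} prove a related bound for remote generation with a mixture weighted by code lengths. Our contribution is only to apply the weight directly to the halting strings of a sampler, which removes the intermediate quantities of (\ref{eq_chain}) along with the results about them.

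Section \ref{sect_bound} contains the proof, and section \ref{sect_compl} contains complements on which the proof does not depend.

\section{Universal lower bound}\label{sect_bound}

We first fix the notation and then prove the theorem. Let $\Lambda$ be the set of finite binary strings $u$ such that the algorithm, when fed $u$, reads all of it and halts. These are the leaves of its decision tree. Let $y_u$ be the corresponding output and $K_u=\{x\colon\|x-y_u\|_p\leq\epsilon\}$. If $U\in\Lambda$ is the string read in a random run, then $T=|U|$ and $Y=y_U$. Definition \ref{def_alg} says that
\begin{equation}\label{eq_model}
\Prob\{U=u\}=2^{-|u|}\quad\text{for }u\in\Lambda,\qquad\text{and}\qquad\Prob\{X\in K_U\}=1.
\end{equation}

\begin{theorem}\label{thm_main}
Let $X\in\mathbb{R}^d$ have density $f$, and let $v=\epsilon^dV_{d,p}$. If an $(\epsilon,p)$-sampling algorithm for $X$ has $\E(T)<\infty$, then $H(f)$ is well defined, possibly equal to $-\infty$, and
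\[
H(f)\leq\E(T)+\log_2v.
\]
\end{theorem}

\begin{proof}[Proof of theorem \ref{thm_main}]
Put $Z=2^{-T}/(vf(X))$, which is positive and finite with probability one. By (\ref{eq_model}), we have $\mathds{1}\{U=u\}\leq\mathds{1}\{X\in K_u\}$ almost surely. Hence
\begin{equation}\label{eq_key}
\E(Z)\leq\sum_{u\in\Lambda}\frac{2^{-|u|}}{v}\,\E\bigg(\frac{\mathds{1}\{X\in K_u\}}{f(X)}\bigg)
=\sum_{u\in\Lambda}2^{-|u|}\,\frac{\lambda(K_u\cap\{f>0\})}{v}
\leq\sum_{u\in\Lambda}2^{-|u|}=1.
\end{equation}
Since $\ln z\leq z-1$ for $z>0$,
\begin{equation}\label{eq_log}
\log_2\frac{1}{f(X)}=T+\log_2v+\log_2Z\leq T+\log_2v+\frac{Z-1}{\ln2}.
\end{equation}
The right side is integrable, and by (\ref{eq_key}) its mean is at most $\E(T)+\log_2v$. So the mean $H(f)$ of the left side is well defined and obeys the same bound.
\end{proof}

\begin{remark}[The constant]
For completeness we recall the usual computation of $V_{d,p}$. For $p=\infty$ the unit ball is a cube of volume $2^d$, which agrees with the formula when $1/p$ is read as $0$. For $p<\infty$, integrating first by coordinates and then by level sets gives
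\[
\big(2\Gamma(\tfrac1p+1)\big)^d=\int_{\mathbb{R}^d}e^{-\|x\|_p^p}\,dx=\int_0^\infty e^{-t}\,V_{d,p}\,t^{d/p}\,dt=V_{d,p}\,\Gamma(\tfrac dp+1).
\]
Thus theorem \ref{thm_main} is the theorem of the introduction. In \cite{DG} the volume is also printed without the exponent $d$ on $\Gamma(\frac1p+1)$. As $\Gamma$ is convex and $\Gamma(1)=\Gamma(2)=1$, we have $\Gamma(\frac1p+1)\leq1$. The printed expression is therefore at least the true volume, and the bound as printed follows as well.
\end{remark}

\begin{remark}[R\'enyi's condition]
The proof does not use this condition, but omitting it gives no new finite bounds. Indeed, given $U$, the vector of integer parts of $X$ takes at most $(2\epsilon+2)^d$ values, and $H(U)=\E(T)$ by (\ref{eq_model}). So $\E(T)<\infty$ already implies the condition.
\end{remark}

\section{Complements}\label{sect_compl}

In section \ref{sect_wass} we treat the case in which accuracy is specified only through the laws of $X$ and $Y$. In section \ref{sect_tail} we read two further consequences off (\ref{eq_key}) and (\ref{eq_log}).

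\subsection{Wasserstein metric}\label{sect_wass}

For laws $F$ and $G$ on $\mathbb{R}^d$, the Wasserstein $L_\infty$-distance $W_p(F,G)$ is the infimum of $\esssup\|X'-Y'\|_p$ over all pairs $(X',Y')$ with marginal laws $F$ and $G$.

\begin{corollary}\label{cor_wass}
Let $F$ have density $f$. Consider an algorithm that reads $T$ independent unbiased bits, has no other randomness, and returns an output with law $G$. If $\E(T)<\infty$ and $W_p(F,G)\leq\epsilon$, then the conclusion of theorem \ref{thm_main} holds.
\end{corollary}

\begin{proof}[Proof of corollary \ref{cor_wass}]
Fix $\epsilon'>\epsilon$, and take $(X',Y')$ with marginal laws $F$ and $G$ such that $\|X'-Y'\|_p\leq\epsilon'$ almost surely. Given $(X',Y')$, choose $U'$ among the strings $u\in\Lambda$ with $y_u=Y'$, with probabilities $2^{-|u|}/G(\{y_u\})$. Then $(X',U')$ satisfies (\ref{eq_model}) with radius $\epsilon'$, which is all that the proof of theorem \ref{thm_main} uses. Thus $H(f)\leq\E(T)+\log_2\big((\epsilon')^dV_{d,p}\big)$ for every $\epsilon'>\epsilon$.
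\end{proof}

\subsection{Tail bound and equality}\label{sect_tail}

Part (i) below is the analogue for sampling of the pointwise converses in \cite{Bar,Kon}.

\begin{corollary}\label{cor_tail}
Let $X\in\mathbb{R}^d$ have density $f$, and consider an $(\epsilon,p)$-sampling algorithm for $X$, coupled with $X$ as in definition \ref{def_alg}.
\begin{enumerate}
\item[(i)] For every $s\geq0$, we have $\Prob\big\{T\leq\log_2\frac{1}{vf(X)}-s\big\}\leq2^{-s}$.
\item[(ii)] If $\E(T)<\infty$, then equality holds in theorem \ref{thm_main} if and only if $f(X)=2^{-T}/v$ with probability one.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of corollary \ref{cor_tail}]
The event in (i) is $\{Z\geq2^s\}$. Since (\ref{eq_key}) does not require $\E(T)<\infty$, Markov's inequality gives (i). By (\ref{eq_log}), equality holds in theorem \ref{thm_main} exactly when $\E(\ln Z)=0$. This is so if $Z=1$ almost surely. Conversely, if $\E(\ln Z)=0$, then the nonnegative variable $Z-1-\ln Z$ has mean at most $0$. It therefore vanishes almost surely, and $Z=1$.
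\end{proof}

Equality occurs for every $d$, $p$ and $\epsilon$. Take any decision tree with $\E(T)<\infty$, choose the outputs $y_u$ so that the balls $K_u$ are disjoint, and let $X$ be uniform on $K_U$ given $U$. Then $f=2^{-|u|}/v$ on $K_u$, and (ii) applies.

\begin{remark}
The first and last links of (\ref{eq_chain}) rest on special cases of theorem \ref{thm_main}. An algorithm that reads no bits shows that every density on a ball of volume $v$ has $H(f)\leq\log_2v$. Next, given an exact sampler for a probability vector $\mathbf{p}$, relabel its outputs as the centers of disjoint balls of radius $\epsilon$, and let $X$ be uniform on the selected ball. Then $H(f)=H(\mathbf{p})+\log_2v$, and the theorem becomes the Knuth--Yao bound $\E(T)\geq H(\mathbf{p})$.
\end{remark}

\section{Conclusion and further research}

The lower bound of Devroye and Gravel follows from the inequality $\E\big(2^{-T}/f(X)\big)\leq v$, which holds because each halting string confines the target to a set of volume $v$. We end with two questions that we have not addressed.
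\begin{enumerate}
\item For a fixed smooth density, $d\geq2$ and $p=2$, how does the gap between the least possible $\E(T)$ and the bound behave as $\epsilon\to0^+$?
\item The computation (\ref{eq_key}) works for a density with respect to any $\sigma$-finite measure that gives mass at most $v$ to each ball of radius $\epsilon$. For which singular targets does a suitable choice of this measure determine the least possible $\E(T)$ up to an additive constant?
\end{enumerate}

\end{document}
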